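# Horizon-Free Information Bases in Dynamic Robust Optimization with Budgeted Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract**

An affine policy for a multi-stage robust linear program lets each decision react to the entire history, so its description grows quadratically with the horizon. We show that a bounded summary of the history is enough. Suppose that at most $r$ linear quantities link the past to the future at every stage, and that the uncertainty set is a box cut by $\kappa$ budget constraints, which may span the whole horizon. Then the optimal affine value for the $\varepsilon$-enlarged set is matched, on the original set, by an affine policy that keeps only $C(r,\kappa)\,\varepsilon^{-O(r+\kappa)}$ recursively updated linear statistics. This number does not depend on the horizon, the numbers of variables and constraints, or the numerical data, which may vary arbitrarily over time. Conversely, $(1/\varepsilon)^{\Omega(r)}$ statistics can be necessary, and no horizon-free bound holds for $\varepsilon=0$. For general polytopes, no bound in terms of $r$ and $\varepsilon$ exists. The proof compresses a given affine policy; it does not accelerate the search for one.

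**Keywords:** robust optimization, affine policy, information basis, budgeted uncertainty

## 1 Introduction

In dynamic robust optimization, uncertain parameters $\xi$ are revealed over $\tau$ stages, and each decision may depend on what has been observed. With linear data, the problem is

$$\Pi:\quad \min_{y(\cdot)}\ \max_{\xi\in\Xi}\ \langle c,\xi\rangle+\langle a,y(\xi)\rangle\qquad\text{s.t.}\quad C\xi-Ay(\xi)\le b,\quad\forall\xi\in\Xi. \tag{1}$$

The usual remedy for its intractability is to restrict $y(\cdot)$ to be affine [3]. Even when every stage has bounded size, such a policy has $\Theta(\tau^2)$ coefficients.

Wei and Zhang [16] propose to optimize over the span of a few policy matrices, called an *information basis*, and argue that a compact basis should be nearly optimal. Counting matrices alone cannot capture this thesis, since the optimal policy is a basis of size one. The basis must also be cheap to store and evaluate. We therefore measure it in the sense of Ben-Tal, El Ghaoui and Nemirovski [2], by the linear functions of the history on which decisions depend, and we require these functions to be updated recursively. Our main finding is the following.

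> *Under budgeted uncertainty, the number of statistics needed by a near-optimal affine policy is bounded in terms of the state dimension, the number of budgets and the accuracy. The horizon plays no role.*

### 1.1 Sparsity in Affine Policies

#### 1.1.1 Few Nonzero Entries

Lu and Sturt [13] prove that production-inventory problems with box uncertainty, and some related models, have exactly optimal affine policies with a number of nonzeros linear in $\tau$. This is the closest earlier result in robust optimization. It relies on the structure of those models. For example, the constraints $y_t=\xi_1+\dots+\xi_t$ force $\tau(\tau+1)/2$ nonzeros, although one running statistic implements the policy.

#### 1.1.2 Few Statistics

In control, the number of statistics is the order of the controller. Exactly optimal $\ell_1$ controllers can have arbitrarily high order [14], even under full state feedback [7]. Approximation schemes such as [11] concern time-invariant systems and have plant-dependent bounds.

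A single compression of the history corresponds to the *uniform approximation property* of Pełczyński and Rosenthal [15]. Their result for $L_1$ covers one compression of a box, where exponential dependence on $r$ is necessary [10]. A multi-stage policy must compress at every stage, and the losses accumulate. Hierarchical merging [4] naturally leaves factors of $\log\tau$. Budgeted sets [5, 8] add a second difficulty: the compressed history must respect constraints that couple all stages. We know of no published bound for this setting that is independent of both the horizon and the data.

### 1.2 Contributions

- For budgeted uncertainty, we compress any affine policy to one with a horizon-free information basis, at the price of an $\varepsilon$-enlargement of the uncertainty set. The guarantee holds for the objective and all constraints simultaneously (Theorem 1).
- We show that an arbitrary time-varying instance has at most $r$ nested time scales. This reduces exact compression to an approximate problem with bounded variation (Part 1).
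- We solve that problem for boxes by random rounding, and for budgets by separating heavy from light parameters (Part 2).
- We show that the form $(1/\varepsilon)^{\Theta(r)}$ is correct for fixed $\kappa$ and small $\varepsilon$, and that both the enlargement and a restriction on the uncertainty set are needed (Theorem 3 and Proposition 4).

Part 1 uses the shifting technique [1]. Its induction on dimension resembles Chan's removal of logarithms from streaming coresets [6]. The rounding in Part 2 is a Markov chain approximation in the spirit of [12].

Section 2 states the main theorem and reformulates it. Sections 3 and 4 contain the two parts of the proof. Section 5 gives the lower bounds, and Section 6 concludes.

## 2 Preliminaries

### 2.1 Notation

Each parameter $j\in[n]$ is revealed at a stage $t(j)\in[\tau]$. For $x\in\mathbb R^n$, the vectors $x_{[t]}$, $x_{\le t}$ and $x_{>t}$ keep the coordinates of the indicated stages and set the others to zero. Let $X_t=\{x: x=x_{\le t}\}$. Absolute values and inequalities are entrywise. An *interval* is a set of consecutive stages. We write $f_{t,j}$ for coordinate $j$ of a vector $f_t$.

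### 2.2 Problem Setting

Fix a nonnegative matrix $W$ with $\kappa\ge0$ rows $W_1,\dots,W_\kappa$, and put $w=\sum_kW_k$. Define

$$\|\xi\|=\max\{\|\xi\|_\infty,\ \langle W_1,|\xi|\rangle,\dots,\langle W_\kappa,|\xi|\rangle\},\qquad \mathcal B=\{\xi:\|\xi\|\le1\}.$$

A *budgeted set* is either the two-sided set $\Xi=\mathcal B$ or the one-sided set $\Xi=\mathcal B\cap\mathbb R^n_+$. Its enlargement is $\Xi^\varepsilon=\Xi+\varepsilon\mathcal B$. The case $\kappa=0$ is a box, and a single constant row gives the set of [5]. Let $\|\cdot\|_*$ be the dual norm. Zeroing coordinates increases neither norm, so the two norms are also dual on each $X_t$.

Each decision has a stage in $\{0,\dots,\tau\}$. The decisions $y_t$ of stage $t$ may depend on $\xi_{\le t}$, so $y_0$ is here-and-now. A *row* of (1) is the objective or the left side of a constraint.

**Definition 1 (State Dimension).** For $t\in[\tau]$, take the rows that involve some parameter or decision of a stage later than $t$. Keep only their coefficients on the parameters and decisions of stages $1,\dots,t$. The *state dimension* of $\Pi$ is the largest rank of these $\tau$ matrices.

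For example, a time-varying linear system with $d$ states, stagewise constraints and a cumulative linear cost has state dimension at most $d+1$. Here-and-now design variables do not count.

### 2.3 Recursive Information Bases

**Definition 2 (Recursive Information Basis).** A *recursive information basis of size $K$* is a sequence of statistics $x_t\in\mathbb R^K$ with

$$x_0=0,\qquad x_t=\Phi_tx_{t-1}+\Psi_t\xi_{[t]}$$

for fixed matrices $\Phi_t,\Psi_t$. A policy *uses* this basis if each $y_t$, $t\ge1$, is an affine function of $x_{t-1}$ and $\xi_{[t]}$.

The policies using a given basis form an information basis induced family in the sense of [16]. For bounded $K$ and bounded stage sizes, the basis and the policy together take $O(\tau)$ numbers to store and $O(1)$ operations per stage to run.

**Theorem 1.** *There is an absolute constant $C_0$ with the following property. Let $\Pi$ have state dimension at most $r$, where $r\ge1$, and let $\Xi$ be a budgeted set with $\kappa$ budgets. Let $\nu=r+\kappa$ and $\varepsilon\in(0,1]$. For every affine policy $y^\star$ there is an affine policy $y$, with $y_0=y_0^\star$, that uses a recursive information basis of size*

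$$K\le\big((2\nu)^\nu/\varepsilon\big)^{C_0\nu} \tag{2}$$

*and satisfies, for every row,*

$$\max_{\xi\in\Xi}\ \mathrm{row}(\xi,y(\xi))\ \le\ \max_{\xi\in\Xi^\varepsilon}\ \mathrm{row}(\xi,y^\star(\xi)).$$

Write $z(\varepsilon)$ for the optimal affine value of (1) on $\Xi^\varepsilon$. Whenever it is finite, the theorem gives a policy that is exactly feasible on $\Xi$ and costs at most $z(\varepsilon)$. With a feasibility margin, this becomes a bound relative to $z(0)$.

**Corollary 1.** *Let $\Xi$ be two-sided, let $0<\varepsilon\le\theta\le1$, and suppose that $z(0)$ and $z(\theta)$ are finite. Then some feasible policy with a basis of size (2) costs at most $z(0)+(\varepsilon/\theta)(z(\theta)-z(0))$.*

*Proof.* Let $y^0,y^\theta$ attain $z(0),z(\theta)$, and let $\lambda=\varepsilon/\theta$. Set

$$y^\star(\xi)=(1-\lambda)\,y^0\!\Big(\frac{\xi}{1+\varepsilon}\Big)+\lambda\,y^\theta\!\Big(\frac{(1+\theta)\xi}{1+\varepsilon}\Big).$$

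The two arguments average to $\xi$ with these weights. Hence $y^\star$ is feasible on $\Xi^\varepsilon$ and costs at most $(1-\lambda)z(0)+\lambda z(\theta)$. Apply Theorem 1. □

### 2.4 Summary Reformulation

We will run $y^\star$ on a fictitious history $\xi_{\le t}+e_t$ that is easy to remember.

**Definition 3 (Summary).** A *summary* is a sequence $e_t\in X_t$, $0\le t\le\tau$, where $e_t$ is linear in $\xi_{\le t}$ and $e_0=e_\tau=0$.

It has *size* at most $K$ if there is a recursive information basis of size $K$ such that $\xi_{\le t}+e_t$ is a linear function of $x_t$ for every $t<\tau$.

It is *$\eta$-safe* if, for every $t<\tau$, we can write $\xi_{\le t}+e_t=H_t\xi+G_t\xi$ as follows. The matrices $H_t,G_t$ have rows and columns in stages $\le t$. The matrix $H_t$ is nonnegative with row sums at most one. Finally,

$$WH_t|\xi|\le W|\xi_{\le t}|+\eta\mathbf 1,\qquad\|G_t\xi\|\le\eta,\qquad\forall\xi\in\mathcal B.$$

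For an $\eta$-safe summary and $\xi\in\Xi$, the vector $H_t\xi+\xi_{>t}$ lies in $(1+\eta)\Xi$. Therefore

$$\xi+e_t\in\Xi^{2\eta}. \tag{3}$$

When summaries on disjoint sets of parameters are combined, their sizes add, and so do their safety parameters.

**Theorem 2.** *Let $E_t\subseteq X_t$, $t\in[\tau]$, be arbitrary subspaces of dimension at most $r$, and let $\varepsilon\in(0,1]$. There is an $\varepsilon$-safe summary of size $((2\nu)^\nu/\varepsilon)^{O(\nu)}$ such that*

$$e_t-e_{t-1}\perp E_t,\qquad1\le t<\tau. \tag{4}$$

*Proof of Theorem 1 from Theorem 2.* Substitute $y^\star$ into a row. Up to a constant, the parameters and decisions of stages $1,\dots,t$ contribute $\langle\varphi_t,\xi\rangle$ for some $\varphi_t\in X_t$. Let $E_t$ be the span of the vectors $\varphi_t$ over the rows that involve a later stage. By Definition 1, $\dim E_t\le r$.

Apply Theorem 2 with accuracy $\varepsilon/2$, and set

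$$y_0=y_0^\star,\qquad y_t(\xi)=y_t^\star(\xi+e_{t-1}).$$

This policy uses the basis of the summary.

Consider a row whose last stage is $t^*\ge1$; other rows are unchanged. The vectors $\xi+e_{t-1}$ and $\xi$ agree on stage $t$. With $\varphi_0=0$, the nonconstant part of the row under $y$ is therefore

$$\sum_{t=1}^{t^*}\langle\varphi_t-\varphi_{t-1},\xi+e_{t-1}\rangle=\langle\varphi_{t^*},\xi+e_{t^*-1}\rangle-\sum_{t=1}^{t^*-1}\langle\varphi_t,e_t-e_{t-1}\rangle .$$

The last sum vanishes by (4). Thus the row takes the same value as under $y^\star$ in the scenario $\xi+e_{t^*-1}$. This scenario lies in $\Xi^\varepsilon$ by (3). □

## 3 Part 1: Removing the Horizon

This section reduces Theorem 2 to an approximate statement about sequences of bounded variation. We first show that violations of (4) can be repaired if they are small along $r$ suitably chosen sequences.

### 3.1 Time Scales and Exact Correction

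For a sequence $f_t\in X_t$, let $\partial_tf=(f_{t+1}-f_t)_{\le t}$ be its change on the parameters already revealed. For $I=[t_0,t_1]$, put

$$\mathrm{len}_I(f)=\sum_{t=t_0}^{t_1-1}\|\partial_tf\|_*.$$

Call $f$ *steady on $I$* if $\mathrm{len}_I(f)\le1$ and $\|f_t\|_*\le1$ for all $t\in I$. Let $\Lambda_r=110^r(r!)^2$.

**Lemma 1.** *Let $T$ be an interval, and let $E_t\subseteq X_t$, $t\in T$, have dimension at most $r$. There are partitions $\mathcal I_1,\dots,\mathcal I_r$ of $T$ into intervals, each refining the previous one, and sequences $f^1,\dots,f^r$, with $f^k$ steady on every interval of $\mathcal I_k$, such that the following holds.*

*A linear recursion storing at most $2r^2$ numbers turns any inputs $d_t\in X_t$ into outputs $g_t\in X_t$. Each $g_t$ is a linear function of the numbers stored after stage $t$. With $g=0$ before $T$,*

$$g_t-g_{t-1}-d_t\perp E_t,\qquad\|g_t\|\le\Lambda_rD,$$

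*where*

$$D=\max_{k\in[r]}\ \max_{I\in\mathcal I_k}\ \max_{t\in I}\ \Big|\sum_{s\in I,\ s\le t}\langle f_s^k,d_s\rangle\Big|. \tag{5}$$

*Proof.* We use induction on $r$. For $r=0$, take $g=0$ and $D=0$.

*Step 1: the first partition.* Build $\mathcal I_1$ from left to right. Let $t_0$ be the first uncovered stage. If $E_{t_0}=\{0\}$, take $I=\{t_0\}$ and set $v_{t_0}=\phi=0$. Otherwise, take the longest interval $I=[t_0,t_1]\subseteq T$ that carries a sequence $u_t\in E_t$ with

$$\|u_{t_0}\|_*=1,\qquad\mathrm{len}_I(u)\le\tfrac12,\qquad\|u_t\|_*\le2r+1\quad(t\in I).$$

Choose $\phi\in X_{t_0}$ with $\|\phi\|=\langle u_{t_0},\phi\rangle=1$. Then $\beta_t=\langle u_t,\phi\rangle$ satisfies $|\beta_{t+1}-\beta_t|\le\|\partial_tu\|_*$, so $\beta_t\ge1/2$. Put $v_t=u_t/\beta_t$. We have $\|v_t\|_*\le4r+2$, and the identity

$$\partial_tv=\big(\partial_tu+(\beta_t-\beta_{t+1})v_t\big)/\beta_{t+1}$$

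gives $\mathrm{len}_I(v)\le4r+3$. In either case, $f^1=v/(7r)$ is steady on $I$.

*Step 2: inputs arriving in $I$.* The spaces $E_t'=E_t\cap\phi^\perp$ have dimension at most $r-1$, and $E_t=E_t'+\mathbb Rv_t$. Apply the induction hypothesis to them on $I$. This defines $\mathcal I_2,\dots,\mathcal I_r$ and $f^2,\dots,f^r$ on $I$, and gives outputs $g_t'$ with $g'_{t_0-1}=0$. Set

$$\alpha_t=\sum_{s=t_0}^t\langle v_s,d_s-g_s'+g_{s-1}'\rangle,\qquad z_t=g_t'+\alpha_t\phi,\qquad z_{t_0-1}=0.$$

Then $z_t-z_{t-1}-d_t$ is orthogonal to $E_t'$ and to $v_t$, hence to $E_t$. Since $g_s'\in X_s$, summation by parts gives

$$\sum_{s=t_0}^t\langle v_s,g_s'-g_{s-1}'\rangle=\langle v_t,g_t'\rangle-\sum_{s=t_0}^{t-1}\langle\partial_sv,g_s'\rangle.$$

Thus $|\alpha_t|\le7rD+14r\Lambda_{r-1}D$, and

$$\|z_t\|\le22r\Lambda_{r-1}D. \tag{6}$$

*Step 3: the inherited correction.* We claim that each linear functional $\ell$ on $(E_{t_0},\|\cdot\|_*)$ can be continued by vectors $\pi_t\in X_t$, $t\in[t_0,t_1+1]\cap T$, which depend linearly on $\ell$ and satisfy

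$$\pi_{t_0}|_{E_{t_0}}=\ell,\qquad\pi_t-\pi_{t-1}\perp E_t\ \ (t>t_0),\qquad\|\pi_t\|\le2r\|\ell\|,\qquad\|\pi_{t_1+1}\|\le\tfrac12\|\ell\|. \tag{7}$$

The last condition applies only if $t_1+1\in T$.

Suppose first that $t_1+1\in T$. Every sequence $u_t\in E_t$ on $I^+=[t_0,t_1+1]$ satisfies $\|u_t\|_*\le\|u_{t_1+1}\|_*+\mathrm{len}_{I^+}(u)$. The maximality of $I$ therefore implies

$$\|u_{t_0}\|_*\le2\,\mathrm{len}_{I^+}(u)+\frac1{2r}\|u_{t_1+1}\|_*.$$

Let $\|\ell\|\le1$. By the Hahn–Banach theorem, there are $\pi_t\in X_t$ with $\|\pi_t\|\le2$ on $I$ and $\|\pi_{t_1+1}\|\le1/(2r)$ such that, for all such $u$,

$$\ell(u_{t_0})=\langle u_{t_1+1},\pi_{t_1+1}\rangle-\sum_{t=t_0}^{t_1}\langle\partial_tu,\pi_t\rangle=\langle u_{t_0},\pi_{t_0}\rangle+\sum_{t=t_0+1}^{t_1+1}\langle u_t,\pi_t-\pi_{t-1}\rangle.$$

The $u_t\in E_t$ are arbitrary, so the first two conditions of (7) follow. If $t_1+1\notin T$, let $\pi_t$ instead be a fixed norm-preserving extension of $\ell$ in $X_{t_0}$.

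To obtain linearity, make these choices for an Auerbach basis of $E_{t_0}^*$ and extend linearly. Such a basis has at most $r$ unit vectors, and every coordinate of $\ell$ in it has absolute value at most $\|\ell\|$. This proves (7).

*Step 4: assembly.* On $I$, take $\ell=g_{t_0-1}|_{E_{t_0}}$ and $g_t=\pi_t+z_t$. The required orthogonality follows from Step 2 and (7).

The functional inherited by the next interval is $(\pi_{t_1+1}+z_{t_1})|_{E_{t_1+1}}$, whose norm is at most $\|\ell\|/2+\|z_{t_1}\|$. By (6), every inherited functional has norm at most $44r\Lambda_{r-1}D$. Hence

$$\|g_t\|\le(88r^2+22r)\Lambda_{r-1}D\le\Lambda_rD.$$

The recursion stores $\ell$, $\alpha_t$ and the state of the inner recursion. This takes at most $r+1+2(r-1)^2\le2r^2$ numbers. □

### 3.2 The Local Problem

A steady sequence splits into a part dominated by the budget weights and a part of bounded $\ell_1$ variation.

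**Lemma 2.** *Let $f$ be steady on each interval of a partition $\mathcal I$ of $[\tau]$. Then $f=f'+f''$, with $f_t',f_t''\in X_t$ and $f'_0=f''_0=0$, and there are rates $\rho_t\ge0$ such that*

$$\|f_t''-f_{t-1}''\|_1\le\rho_t,\qquad|f_{t,j}'-f_{t-1,j}'|\le\rho_tw_j\quad\text{whenever }t(j)<t. \tag{8}$$

*Moreover, $|f'_{t(j),j}|\le2w_j$ for all $j$, and $\sum_{t\in I}\rho_t\le5$ for all $I\in\mathcal I$.*

*Proof.* The ball $\mathcal B$ contains $\{\xi:\|\xi\|_\infty\le1,\ \langle w,|\xi|\rangle\le1\}$. By linear programming duality, $\|x\|_*\le\gamma$ implies

$$\min_{\theta\ge0}\Big\{\theta+\sum_j(|x_j|-\theta w_j)_+\Big\}\le\gamma.$$

Clipping $x_j$ at $\pm\gamma w_j$ thus gives $x=x'+x''$ with $|x'|\le\gamma w$ and $\|x''\|_1\le\gamma$.

Split each $\partial_tf$ in this way with $\gamma_t=\|\partial_tf\|_*$, and put $\gamma_0=0$. For $I=[t_0,t_1]\in\mathcal I$, the vector of initial values $(f_{t(j),j})_{t(j)\in I}$ is a restriction of $f_{t_1}-\sum_{t=t_0}^{t_1-1}\partial_tf$. Its dual norm is at most 2, and we split it with $\gamma=2$.

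Build $f'$ from the clipped parts of the initial values and changes, and $f''$ from the remainders. Set $\rho_t=\gamma_{t-1}+\|(f_t'')_{[t]}\|_1$. Then (8) holds. Since $\gamma_{t_0-1}\le2$, the rates on $I$ sum to at most $2+1+2$. □

**Definition 4 (Local Problem).** Let $R\ge1$. A sequence $f$ is *$R$-tame* if it comes with a splitting and rates as in (8) such that $|f_t'|\le Rw$ for all $t$ and $\rho(f):=\sum_t\rho_t\le R$. The *drift* of a summary along $f$ is

$$\Delta_t(f)=\sum_{s=1}^t\langle f_s,e_s-e_{s-1}\rangle.$$

Let $K_{\rm loc}(r,\kappa,R,\eta)$ be the least $K$ with the following property. For every horizon, every staged set of parameters, every $W$ with $\kappa$ rows, and every family of at most $r$ sequences that are $R$-tame, there is an $\eta$-safe summary of size at most $K$ such that

$$|\Delta_t(f)|\le\eta\big(\rho(f)+\langle w,|\xi|\rangle\big) \tag{9}$$

for all $f$ in the family, all $t\le\tau$ and all $\xi\in\mathcal B$.

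Both terms on the right of (9) add up over disjoint periods of time. This lets us use an unbounded number of local summaries with bounded total drift.

### 3.3 From Local to Exact Summaries

**Proposition 1.** *In the setting of Theorem 2, let*

$$M=\lceil16r\Lambda_r/\varepsilon\rceil,\qquad\eta=\frac{\varepsilon}{8r\Lambda_r(15M+\kappa)}.$$

*There is an $\varepsilon$-safe summary satisfying (4) of size at most $2rM\,K_{\rm loc}(r,\kappa,7M,\eta)+2r^2$.*

*Proof.* Take $\mathcal I_k$ and $f^k$ from Lemma 1 with $T=[\tau]$, and rates $\rho^k_t$ from Lemma 2. Write $\rho^k(B)=\sum_{t\in B}\rho_t^k$.

*Step 1: blocks.* Number the intervals of each $\mathcal I_k$ consecutively, and fix a shift $\sigma\in[M]$. Call $t<\tau$ a *level-$k$ cut* if, for some $i\le k$, it ends an interval of $\mathcal I_i$ whose number is $\sigma$ modulo $M$. Cutting $[\tau]$ after these stages gives the *level-$k$ blocks*. The level-$(r+1)$ blocks are the single stages.

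The blocks are nested. Since the partitions are nested too, each level-$i$ block is a union of at most $M$ intervals of $\mathcal I_i$. Hence $\rho^i(B)\le5M$ for every block $B$ of level at least $i$. Also, a given stage is a cut for at most $r$ shifts.

*Step 2: a summary for each shift.* Let $B$ be a block of level $k\in[r]$. Form the local instance whose parameters are those revealed in $B$, with the corresponding columns of $W$, and whose stages are the level-$(k+1)$ blocks in $B$. Restrict $f^1,\dots,f^k$ to these parameters and sample them at the ends of the sub-blocks. By Lemma 2, the resulting sequences are $7M$-tame, with total rates $\rho^i(B)$.

Let $e^B$ be the summary from Definition 4, read on the original clock. It changes only at the ends of sub-blocks. It is zero before the first such end, and from the last stage of $B$ onward. Let $\bar t$ be the last level-1 cut not exceeding $t$, or zero if there is none. For $t<\tau$, define

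$$e_t^\sigma=-\xi_{\le\bar t}+\sum_Be_t^B, \tag{10}$$

where the sum runs over the blocks of levels $1,\dots,r$.

At time $t$, the revealed parameters fall into disjoint groups. One group consists of the stages up to $\bar t$, and $\xi_{\le t}+e_t^\sigma$ is zero there. Each of the at most $r$ blocks with $t\in B$ and $t<\max B$ contributes another group, consisting of its completed sub-blocks. There, $\xi_{\le t}+e_t^\sigma$ is the fictitious history of the local summary. Hence $e^\sigma$ is $r\eta$-safe.

For each level we store the current local statistics and the partial sum of their next update. Thus $e^\sigma$ has size at most $2rK_{\rm loc}$.

*Step 3: drift.* Fix $\xi\in\mathcal B$, $i\in[r]$, $I\in\mathcal I_i$, and $t\in I$ with $t<\tau$. We bound

$$\sum_{s\in I,\ s\le t}\langle f_s^i,e_s^\sigma-e_{s-1}^\sigma\rangle.$$

A block of level $k\ge i$ that meets $I$ contributes a difference of two local drifts. At each level, at most two such blocks are not contained in $I$. The values $\rho^i(B)$ at that level therefore sum to at most $5+10M\le15M$. The budget terms in (9) sum to at most $\langle w,|\xi|\rangle\le\kappa$. All levels $k\ge i$ together contribute at most $2r\eta(15M+\kappa)$ in absolute value.

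Let $\hat e$ collect the remaining terms of (10). It changes only at level-$i$ cuts, and the only possible such cut in $I$ is its last stage. The grouping in Step 2 and (3) give $\|\xi+\hat e_s\|\le1+2r\eta\le2$. So $\hat e$ contributes at most 4 in absolute value, and it contributes nothing for all but $r$ shifts.

*Step 4: correction.* Let $\bar e$ be the average of the $e^\sigma$. Put $d_t=\bar e_t-\bar e_{t-1}$ for $t<\tau$, and $d_\tau=0$. By Step 3, the quantity (5) satisfies

$$D\le2r\eta(15M+\kappa)+4r/M\le\varepsilon/(2\Lambda_r).$$

Lemma 1 gives outputs with $\|g_t\|\le\varepsilon/2$. Then $e_t=\bar e_t-g_t$, $t<\tau$, satisfies (4) and is $(r\eta+\varepsilon/2)$-safe, hence $\varepsilon$-safe.

The input $d_t$ is a linear function of $\xi_{[t]}$ and the previous statistics of $\bar e$. The correction therefore adds at most $2r^2$ statistics. □

## 4 Part 2: Constructing Local Summaries

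It remains to bound $K_{\rm loc}$. We treat boxes first, because the construction for budgets uses Theorem 2 for boxes as a subroutine.

### 4.1 Box Uncertainty

We attach to each parameter a random walk on a finite grid, and average the values of walks that meet. Unbiased steps prevent the rounding errors from accumulating.

**Proposition 2.** *For $\eta\in(0,1]$ and $N=\lceil(16r/\eta)^2\rceil$, we have $K_{\rm loc}(r,0,R,\eta)\le(4N+1)^{2r}$.*

*Proof.* Here $w=0$, so $f=f''$. Discard zero sequences and scale the others so that $\rho(f)=1$. For each $f$, add the companion sequence $t\mapsto(f_\tau)_{\le t}$, whose $\ell_1$ variation is also at most one.

Let $F_t^j\in\mathbb R^d$, $d\le2r$, list coordinate $j$ of all these sequences at time $t$. Put $m_j=\sum_t\|F_t^j-F_{t-1}^j\|_1$, so that $\sum_jm_j\le2r$. Parameters with $m_j=0$ do not affect any drift, and we replace them by zero in the fictitious history.

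*The walks.* For every other $j$, define a walk $Y_t^j\in\mathbb Z^d$ with $Y_0^j=0$ and independent increments. The increment at time $t$ rounds each coordinate of $(N/m_j)(F_t^j-F_{t-1}^j)$ to an adjacent integer without bias. Rounding a number $x$ in this way has variance at most $|x|$. Hence

$$Z_t^j=Y_t^j-(N/m_j)F_t^j$$

is a martingale with $\mathbb E\|Z_t^j\|_2^2\le N$.

The walk *dies* when it first leaves $\{-2N,\dots,2N\}^d$. This requires $\|Z_t^j\|_2>N$, so it has probability at most $1/N$ by Doob's inequality. At the time of death, $\|Y_t^j\|_\infty\le3N$.

*The statistics.* There is one statistic $x_t(v)$ for each grid point $v$. A parameter with $t(j)\le t$ brings a value $U_t^j$ into stage $t$ and takes a value $V_t^j$ out of it:

$$U_t^j=\begin{cases}\xi_j,&t(j)=t,\\V_{t-1}^j,&t(j)<t,\end{cases}\qquad V_t^j=\begin{cases}x_t(Y_t^j),&\text{if walk }j\text{ is alive at }t,\\0,&\text{otherwise.}\end{cases}$$

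With sums over $t(j)\le t$ and the convention $0/0=0$, set

$$x_t(v)=\frac{\sum_jm_j\,\mathbb E\big[U_t^j\,\mathbf 1\{j\text{ alive at }t,\ Y_t^j=v\}\big]}{\sum_jm_j\,\mathbb P\big(j\text{ alive at }t,\ Y_t^j=v\big)}. \tag{11}$$

This is a deterministic recursion. Each $x_t(v)$ is zero or a fixed convex combination of entries of $x_{t-1}$ and $\xi_{[t]}$. Define $h_t\in X_t$ by $h_{t,j}=\mathbb EV_t^j$, and let $e_t=h_t-\xi_{\le t}$ for $t<\tau$. This summary is $0$-safe and has the stated size.

*The drift.* Define

$$S_t=\sum_j\frac{m_j}N\,\mathbb E[Y_t^jV_t^j],\qquad\Theta_t=\sum_j\frac{m_j}N\,\mathbb E\big[Y_t^jU_t^j\,\mathbf 1\{j\text{ dies at }t\}\big].$$

By (11), $S_t+\Theta_t=\sum_j(m_j/N)\,\mathbb E[Y_t^jU_t^j]$. The increment of $Y^j$ at time $t$ is independent of $U_t^j$, and $Y_{t-1}^j=0$ when $t(j)=t$. Therefore

$$S_t+\Theta_t=S_{t-1}+\sum_j(F_t^j-F_{t-1}^j)\,\mathbb EU_t^j.$$

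For $t<\tau$ we also have $e_{t,j}-e_{t-1,j}=h_{t,j}-\mathbb EU_t^j$. Telescoping shows that the vector of all $d$ drifts at a time $t<\tau$ is

$$\sum_jF_t^jh_{t,j}-S_t-\sum_{s\le t}\Theta_s=-\sum_j\frac{m_j}N\,\mathbb E[Z_t^jV_t^j]-\sum_{s\le t}\Theta_s.$$

For $\|\xi\|_\infty\le1$, each coordinate has absolute value at most

$$\sum_jm_j\big(N^{-1/2}+3/N\big)\le8r/\sqrt N\le\eta/2.$$

Finally, $\Delta_\tau(f)=\Delta_{\tau-1}(f)-\langle f_\tau,e_{\tau-1}\rangle$. The inner product is the drift of the companion of $f$ at time $\tau-1$. Hence $|\Delta_\tau(f)|\le\eta$. □

*Proof of Theorem 2 for $\kappa=0$.* Combine Propositions 1 and 2. The numbers $M$, $1/\eta$ and $N$ are bounded by fixed powers of $(2r)^r/\varepsilon$. □

### 4.2 Budgeted Uncertainty

The averaging in (11) can spread one large deviation over many parameters and so exceed a budget. We therefore use the box construction only on a set of bounded total weight. The remaining parameters are averaged with the budget weights themselves.

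**Proposition 3.** *Let $\kappa\ge1$, $\eta\in(0,1]$ and $\delta=\eta/(14+2\kappa)$. Let $K_{\rm box}(r,\varepsilon)$ denote the size bound of Theorem 2 for $\kappa=0$. Then*

$$K_{\rm loc}(r,\kappa,R,\eta)\le K_{\rm box}\Big(2r+\kappa,\ \frac{\delta^3}{rR}\Big)+\Big(\frac{4R}\delta\Big)^{3r+\kappa}.$$

*Proof.* For each sequence $f$ in the family, let $m_j(f)=\sum_t|f_{t,j}''-f_{t-1,j}''|$. Then $\sum_jm_j(f)\le\rho(f)\le R$. Call $j$ *heavy* if $w_j=0$ or $m_j(f)\ge\delta^2w_j$ for some $f$, and *light* otherwise. The heavy parameters have total weight at most $rR/\delta^2$. We summarize the two kinds separately.

*Step 1: heavy parameters.* Restrict all vectors to the heavy parameters. Apply Theorem 2 for boxes, with accuracy $\delta^3/(rR)$, to the spaces spanned by

$$f_t\ \text{ and }\ (f_\tau)_{\le t}\quad(f\text{ in the family}),\qquad(W_k)_{\le t}\quad(k\in[\kappa]).$$

For $t<\tau$ and every input, (4) gives

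$$\Delta_t(f)=0,\qquad\langle f_\tau,e_t\rangle=0,\qquad We_t=0.$$

The first two identities also give $\Delta_\tau(f)=0$. So the heavy parameters cause no drift.

For $\|\xi\|_\infty\le1$ we have $\|G_t\xi\|_\infty\le\delta^3/(rR)$. The bound on the total weight then gives $\|G_t\xi\|\le\delta$ in the budget norm. Applying $We_t=0$ to the input $|\xi|$ yields

$$WH_t|\xi|=W|\xi_{\le t}|-WG_t|\xi|\le W|\xi_{\le t}|+\delta\mathbf 1.$$

Thus this summary is $\delta$-safe for the budgeted set.

*Step 2: classes of light parameters.* Parameters of stage $\tau$ need no summary. Label every other light parameter $j$ by the integers

$$\Big\lfloor\frac{f'_{t(j),j}}{\delta w_j}\Big\rfloor,\qquad\Big\lfloor\frac{f'_{\tau,j}}{\delta w_j}\Big\rfloor,\qquad\Big\lfloor\frac{\rho_1+\dots+\rho_{t(j)}}\delta\Big\rfloor,\qquad\Big\lfloor\frac{W_{kj}}{\delta w_j}\Big\rfloor. \tag{12}$$

The first three are taken for each $f$, with its own rates, and the last for each $k$. There are at most $(4R/\delta)^{3r+\kappa}$ classes of equal labels.

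Fix a class $Q$. Let $Q_t$ be its members revealed by time $t$, and let $w(Q_t)$ be their total weight. For $t<\tau$ and $j\in Q_t$, set

$$h_{t,j}=\frac1{w(Q_t)}\sum_{i\in Q_t}w_i\xi_i,\qquad e_{t,j}=h_{t,j}-\xi_j.$$

This takes one statistic per class. In Steps 2 and 3, $e_t$ denotes the part belonging to $Q$.

Let $\xi\in\mathcal B$ and $\mu=\sum_{j\in Q}w_j|\xi_j|$. Then $\langle w,e_t\rangle=0$ and $\langle w,|e_t|\rangle\le2\mu$. Consequently, for any vector $x$, any constant $\theta$ and any $\gamma\ge0$,

$$|x_j-\theta w_j|\le\gamma w_j\ \text{ on }Q_t\quad\Longrightarrow\quad|\langle x,e_t\rangle|\le2\gamma\mu. \tag{13}$$

Apply (13) to $x=W_k$ and the input $|\xi|$, using the last label in (12). The class increases the use of each budget by at most $2\delta\mu$. The values $\mu$ sum to at most $\kappa$ over all classes, so the light summary is $2\kappa\delta$-safe.

*Step 3: drift of a class.* Let $t_0$ and $t_1$ be the first and last stages of members of $Q$. The vector $e_t$ changes only in $[t_0,t_1]$ and at $\tau$. For $t\in[t_0,t_1]$, summation by parts gives

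$$\Delta_t(f)=\langle f_t,e_t\rangle-\sum_{s=t_0}^{t-1}\langle f_{s+1}-f_s,e_s\rangle. \tag{14}$$

Consider $f'$ first. The third label gives $\sum_{s=t_0+1}^{t_1}\rho_s\le\delta$. By (8), the sum in (14) is then at most $2\delta\mu$ in absolute value. By (8) and the first label, the ratios $f'_{t,j}/w_j$ on $Q_t$ lie within $2\delta$ of a constant. So (13) gives $|\langle f_t',e_t\rangle|\le4\delta\mu$.

Now consider $f''$, and write $m_j=m_j(f)$. Lightness gives $|f''_{t,j}|\le m_j\le\delta^2w_j$, so $|\langle f_t'',e_t\rangle|\le2\delta^2\mu$. The sum in (14) has absolute value at most

$$\sum_{j\in Q}m_j|\xi_j|+\sum_{j\in Q}m_j\max_s|h_{s,j}|. \tag{15}$$

The first term is at most $\delta^2\mu$. For the second, note that $|h_{s,j}|\le\min\{1,\mu/w(Q_s)\}$ on $Q_s$. A parameter with $\max_s|h_{s,j}|>\delta$ therefore belongs to some $Q_s$ of weight less than $\mu/\delta$. The sets $Q_s$ are nested, so all such parameters together weigh at most $\mu/\delta$. They contribute at most $\delta^2\cdot\mu/\delta=\delta\mu$. The other parameters contribute at most $\delta\sum_{j\in Q}m_j$.

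At time $\tau$, the drift changes by $-\langle f_\tau,e_{\tau-1}\rangle$. By the second label, (13) and lightness, this change is at most $2\delta\mu+2\delta^2\mu$ in absolute value.

Altogether, the drift of the class never exceeds $14\delta\mu+\delta\sum_{j\in Q}m_j$ in absolute value. Summing over the classes and adding the heavy parameters gives

$$|\Delta_t(f)|\le14\delta\langle w,|\xi|\rangle+\delta\rho(f),$$

which implies (9). The combined summary is $(1+2\kappa)\delta$-safe, hence $\eta$-safe. □

*Proof of Theorem 2 for $\kappa\ge1$.* Combine Propositions 1 and 3 with $R=7M$. The numbers $M$, $R$, $1/\delta$ and $(2(2r+\kappa))^{2r+\kappa}$ are bounded by fixed powers of $(2\nu)^\nu/\varepsilon$. All exponents in Proposition 3, including the one in $K_{\rm box}$, are $O(\nu)$. □

This completes the proof of Theorem 1.

## 5 Lower Bounds

The first bound is an elementary quantitative form of the phenomenon in [10].

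**Theorem 3.** *Let $r\ge2$ and $\varepsilon\in(0,1]$. There is an instance with box uncertainty and state dimension at most $r$ that has an affine policy feasible on $\Xi^\varepsilon$, and in which every affine policy feasible on $\Xi$ needs a recursive information basis of size*

$$K\ge\tfrac14\max\big\{\tfrac1{4\varepsilon},\tfrac98\big\}^{(r-1)/2}.$$

*For $\varepsilon=0$, $r=2$ and every $\tau\ge2$, there is such an instance that needs $K\ge\tau-1$.*

*Proof.* Let $v_1,\dots,v_n\in\mathbb R^r$ be unit vectors with $|\langle v_i,v_j\rangle|\le\mu<1$ for $i\ne j$. Reveal $\xi_j\in[-1,1]$ at stage $j$. At stage $\tau=n+1$, choose $y\in\mathbb R^n$ subject to

$$\|y\|_\infty\le\lambda:=1+\varepsilon,\qquad\sum_iy_iv_i=\sum_j\xi_jv_j.$$

The objective is zero. The state dimension is at most $r$, and $y=\xi$ is feasible on $\Xi^\varepsilon$.

Let $y=p+P\xi$ be feasible on $\Xi$ and use a basis of size $K$. Then $\operatorname{rank}P\le K$, and each row of $P$ has $\ell_1$ norm at most $\lambda$. All eigenvalues of $P$ have modulus at most $\lambda$, so $\operatorname{tr}P\le\lambda K$. The equality constraint gives $\sum_iP_{ij}v_i=v_j$, whence

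$$1=\sum_iP_{ij}\langle v_i,v_j\rangle\le(1-\mu)P_{jj}+\mu\sum_i|P_{ij}|.$$

Summing over $j$ yields

$$K\ge\frac{n(1-\mu\lambda)}{\lambda(1-\mu)}. \tag{16}$$

For $\varepsilon=0$, any $n$ pairwise nonparallel unit vectors in the plane give $K\ge n$.

For $\varepsilon>0$, take $\mu=1/(1+2\varepsilon)$. Then (16) reads $K\ge n/(2\lambda)\ge n/4$. Choose the family $\{v_j\}$ maximal, so that the sets $\{v:|\langle v,v_j\rangle|>\mu\}$ cover the sphere. Each has normalized measure $J(\sqrt{1-\mu^2})/J(1)$, where

$$J(x)=\int_0^xs^{r-2}(1-s^2)^{-1/2}\,ds\le x^{r-1}J(1).$$

Hence $n\ge(1-\mu^2)^{-(r-1)/2}$. Finally, $1-\mu^2\le\min\{4\varepsilon,8/9\}$. □

The setting of [16] allows arbitrary polytopes. Theorem 1 cannot extend that far. We use Enflo's theorem [9] that some reflexive Banach space fails the approximation property.

**Proposition 4.** *There is no function $K(r)$ such that the conclusion of Theorem 1 holds with a basis of size $K(r)$ for all origin-symmetric polytopes $\Xi$, even with $2\Xi$ in place of $\Xi^\varepsilon$.*

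*Proof.* Suppose that $K(r)$ exists. Let $X$ be a reflexive Banach space, and let $E\subseteq Y\subseteq X$ be finite-dimensional subspaces with $\dim E=r$. Choose a symmetric polytope $\Xi\subseteq Y^*$ such that the unit ball of $Y^*$ lies between $\Xi$ and $2\Xi$.

Reveal $\xi$ at stage 1. At stage 2, require $y\in2\Xi$ and $y|_E=\xi|_E$. The state dimension is $r$, and $y=\xi$ is feasible on $2\Xi$. We obtain a policy $p+P\xi$ that is feasible on $\Xi$ and has $\operatorname{rank}P\le K(r)$. By symmetry, $P\Xi\subseteq2\Xi$. The adjoint $P^*:Y\to Y$ therefore has norm at most 4, has rank at most $K(r)$, and fixes $E$ pointwise.

Let $Y$ increase to $X$ along an ultrafilter, and take pointwise weak limits, which exist by reflexivity. The norm bound and the identity on $E$ pass to the limit. So does the rank bound, since it is the vanishing of determinants. Thus every finite-dimensional subspace of $X$ is fixed by a finite-rank operator of norm at most 4. This implies the approximation property for every reflexive space, contradicting [9]. □

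## 6 Conclusion

For bounded state dimension and a bounded number of budgets, near-optimal affine policies have compact information bases in a strong sense. A number of running statistics independent of the horizon suffices, without any assumption of stationarity, stability or conditioning. For bounded stage sizes, the description of the policy shrinks from quadratic to linear in the horizon.

Three questions remain. Our construction starts from an affine policy, and it would be useful to find the basis without solving the full affine problem. Our constants are large, and the optimal exponent of $1/\varepsilon$ is determined only up to a constant factor when $\kappa$ is fixed. Finally, the bound grows with the total number of budgets, and we do not know whether it suffices to bound the number active at each stage.
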